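# Accumulating Evidence for a Compositional Covariate via Sharp Products of Bivariate Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compositional covariate can be tested for importance by pairing it with each of the other covariates and merging the resulting bivariate conditional independence tests. These tests share the response and one column of the design, and existing methods merge them in a way that never lets their evidence accumulate. We ask how many independent tests $k$ such tests are worth. For arbitrary test martingales in balanced factor and gene knockout designs, the answer is $k\log_2(1+1/k)$, which increases to $1/\log 2\approx1.44$. The geometric mean of the martingales may be raised to this power, and in general to no larger one. The same constant governs swap tests under exchangeable covariate distributions, and classical fixed-sample rank tests. It rises toward 2 when the stakes are small, and it can be arbitrarily large for unbalanced factors, for which we determine all valid exponents. The resulting procedures control the false discovery rate in finite samples without a positive dependence assumption. In large sparse knockout designs they improve on the Bahadur slope of the existing procedures by a factor approaching $1/\log 2$ under every alternative. In the Dirichlet log-linear model with weak signals they are asymptotically efficient, whereas the existing procedures lose at least a quarter of the optimal slope.

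## 1 Introduction

### 1.1 Background and motivation

Suppose the covariates $X=(X_1,\dots,X_p)$ in a regression have a fixed sum, as relative abundances and the indicators of a factor do. The usual conditional independence hypothesis then holds for every covariate and says nothing about the response $Y$. Bhaduri, Ma and Janson (2025) resolve this by moving to pairs. They consider

$$\mathcal H_{i,j}:\ Y\perp\!\!\!\perp X_{\{i,j\}}\mid X_{\{i,j\}^c},\qquad \mathcal S=\{j:\mathcal H_{i,j}\text{ is false for all }i\ne j\},$$

and show that $\mathcal S$ is, under mild conditions, the only nontrivial Markov boundary of $Y$.

To test whether $j\in\mathcal S$, they compute a base p-value $P_{i,j}$ for every *reference* $i\ne j$. Given a strict upper bound $\bar s$ on $|\mathcal S|$, they apply the Bonferroni or Simes rule to the $k=p-\bar s$ largest of these. They call this approach BCP, and we write $P_j^{\rm B}$ and $P_j^{\rm S}$ for the two merged p-values.

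Neither merged p-value can fall below the smallest of its $k$ inputs. Fifty references that each report 0.01 produce at best 0.01. Some caution is needed, since all fifty tests use $X_j$ and $Y$, but each also uses a column of its own. Whether this helps depends on the tests.

**Example 1.** Let $X$ encode a factor with equally likely levels.

First suppose the responses are Gaussian, and let $Z_i$ be the standardized mean at level $i$, with equal counts. Then $Z_j-Z_i$ has variance 2, while its average over $k$ references has variance $1+1/k$. If all $k$ one-sided p-values equal a small number $t$, the averaged contrast has p-value $t^{2k/(k+1)+o(1)}$. The $k$ tests are worth nearly two independent ones.

Now consider the test that rejects when level $j$ occurs an odd number of times. It is a conditional randomization test of level $1/2$ for every $\mathcal H_{i,j}$, and its rejection probability tends to $1/2$. Its $k$ copies coincide, so they are worth only one test.

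The first calculation needs a parametric model and a particular statistic. The second rules out any gain that holds for all valid tests. This paper asks what lies between them. *With no model for the response, and with test statistics that may be arbitrarily complex, how many independent tests are the $k$ base tests worth?*

### 1.2 Contributions

1. **Sharp product inequalities for bivariate tests.** For factor covariates we characterize all exponents with which bivariate test martingales can be multiplied (Theorem 2.1). In the balanced case they sum to $k\log_2(1+1/k)$. The same number is the answer for knockout designs (Theorem 2.2), for a common swap test under exchangeable covariates (Theorem 2.3), and, uniformly over sample sizes, for arbitrary rank tests (Theorem 2.4).

2. **Procedures in which evidence accumulates.** The inequalities give finite-sample tests and selection procedures that use one base test per pair, as BCP does (Section 3). We prove that their Bahadur slopes exceed those of BCP with any valid base p-values, in the settings of Section 4, once $k$ is large compared with $|\mathcal S|$.

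### 1.3 Related work

Partial conjunction tests are due to Benjamini and Heller (2008), whose Fisher-type product requires independent base tests. So do the filtering and conditioning methods of Wang et al. (2022) and Liang et al. (2022). Bogomolov (2023) treats dependent p-values, and Liu and Lin (2026) estimate the null rejection probability from a large collection of hypotheses. Under arbitrary dependence, averaging is essentially the best symmetric way to merge e-values (Vovk and Wang, 2021). Gablenz and Sabatti (2025) use it for partial conjunctions, but an average never exceeds its largest term. Brill et al. (2022) pool compositional references in a differential abundance test whose validity requires all of them to be null.

Our base tests are the model-X test martingales of Shaer et al. (2023) and Grünwald et al. (2024), including swap-type bets as in Shekhar and Ramdas (2024). Rank statistics that share one sample also arise as conformal p-values. For reference samples of size one, Bates et al. (2023) give an asymptotic correction to Fisher's method and Gazin et al. (2024) derive the joint law.

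Our inequalities are of Brascamp–Lieb type. For functions of the Gaussian contrasts in Example 1, the total exponent $2k/(k+1)$ follows from known results (Brascamp and Lieb, 1976; Chen et al., 2015). For general distributions, Finner's (1992) inequality gives only 1, because every factor involves column $j$. Such inequalities are dual to entropy inequalities (Carlen and Cordero-Erausquin, 2009). In that form, Bristiel and Caputo (2024) bound sums of pairwise entropies from below, whereas we need bounds from above. One of our proofs uses the Hilbert space embedding of the Jensen–Shannon divergence (Fuglede and Topsøe, 2004). We know of no earlier distribution-free exponent above 1 for the classes of tests studied here.

### 1.4 Notation

We write $[p]=\{1,\dots,p\}$, $X_A=(X_l)_{l\in A}$ and $s=|\mathcal S|$. The covariate under test is $j$. The letter $R$ denotes a set of $k\ge1$ references in $[p]\setminus\{j\}$, and $N=R\cup\{j\}$. We write $\mathcal H_N$ for the hypothesis $Y\perp\!\!\!\perp X_N\mid X_{N^c}$, and $\sigma_i$ for the map that exchanges coordinates $i$ and $j$. Unmarked logarithms are natural, and

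$$\theta_k^\star=\log_2(1+1/k).$$

Except where rank tests are concerned, the rows $(X^{(t)},Y^{(t)})$ are independent copies of $(X,Y)$.

### 1.5 Outline

Section 2 states the product inequalities, and Section 3 turns them into procedures. Section 4 compares these procedures with BCP, and Section 5 discusses limitations. The longer proofs are in Appendix A.

## 2 Multiplying bivariate tests

### 2.1 Bivariate test martingales

**Definition 2.1 (Bets and test martingales).** A *bet* for reference $i$ is a function $b_i(x,y)\ge0$ that, for all fixed $x_{\{i,j\}^c}$ and $y$, integrates to 1 under the conditional law of $X_{\{i,j\}}$ given $X_{\{i,j\}^c}=x_{\{i,j\}^c}$. A *test martingale* for reference $i$ is a process

$$M_{i,j}^{(n)}=\prod_{t=1}^n b_{i,t}(X^{(t)},Y^{(t)}),$$

in which the bet $b_{i,t}$ is chosen using the first $t-1$ rows.

Under $\mathcal H_{i,j}$ this process has mean 1, so $1/M_{i,j}^{(n)}$ is a valid base p-value. The bets may come from any learning algorithm trained on all columns of the earlier rows.

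**Definition 2.2 (Valid exponents).** Positive numbers $(\theta_i)_{i\in R}$ are *valid* for a class of families $(b_i)_{i\in R}$ of bets if

$$\mathbb E\prod_{i\in R}b_i(X,Y)^{\theta_i}\le1\tag{1}$$

for every family in the class and every law of $Y\mid X$ that satisfies $\mathcal H_N$.

If the bets on each row belong to the class, then (1) makes $\prod_{i\in R}(M_{i,j}^{(n)})^{\theta_i}$ a nonnegative supermartingale under $\mathcal H_N$. All $k$ base p-values are then at most $t$ with probability at most $t^{\sum_i\theta_i}$. In this sense the tests are worth $\sum_i\theta_i$ independent ones.

By Hölder's inequality, exponents with $\sum_i\theta_i=1$ are always valid. When (1) fails, repeating the offending bets makes the mean grow exponentially in $n$, so no constant factor can repair it.

### 2.2 Factor and knockout covariates

For the discrete designs considered by Bhaduri et al., the bets need no restriction.

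**Theorem 2.1 (All valid exponents for a factor).** *Let $X$ encode one factor with level probabilities $\pi_l>0$. The exponents $(\theta_i)_{i\in R}$ are valid for the class of all bets if and only if*

$$\sum_{i\in R}\pi_i\left\{\Big(1+\frac{\pi_j}{\pi_i}\Big)^{\theta_i}-1\right\}\le\pi_j.\tag{2}$$

The worst case occurs when every test stakes everything against level $j$. Condition (2) holds for every $R$ at once if

$$\theta_i=\frac{\log\{1+\pi_j/(k\pi_i)\}}{\log(1+\pi_j/\pi_i)}.\tag{3}$$

For a balanced factor this equals $\theta_k^\star$. The total $k\theta_k^\star$ is 1.17 at $k=2$, 1.38 at $k=10$ and 1.43 at $k=50$.

Rare references are a known weakness of BCP, because each gives a weak base test. Theorem 2.1 shows that their evidence accumulates much faster. If $\pi_i=\pi_j/k$ for all $i\in R$, the total exponent is $k/\log_2(k+1)$.

In a knockout design, a bet on the pair $\{i,j\}$ can also depend on which other genes are knocked out in the same row. This extra freedom does not lower the exponent.

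**Theorem 2.2 (Knockout designs).** *Let $X$ be uniform on the binary vectors with exactly $L$ ones, where $1\le L<p$. The common exponent $\theta_k^\star$ is valid for the class of all bets. If $L\le p-k$, no larger common exponent is valid.*

### 2.3 Exchangeable covariates

Now let $X$ have any exchangeable law, such as a symmetric Dirichlet or Dirichlet-multinomial law. A *swap bet* is a function $b_i\ge0$ with

$$b_i(x,y)+b_i(\sigma_ix,y)=2.$$

It is a bet in the sense of Definition 2.1, and it can be used without knowing the law of $X$. Its *stake is at most* $\epsilon\in(0,1)$ if $b_i\ge1-\epsilon$. We consider two kinds of swap bets.

- A *pair bet* depends on $x$ only through $(x_j,x_i)$.
- A family of *$q$-level bets* depends on $x$ only through $(\chi(x_1),\dots,\chi(x_p))$, for one function $\chi$ with at most $q$ values, where $q\ge2$. Such bets can adjust for all other covariates after binning.

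**Theorem 2.3 (Exchangeable covariates).** *Let $X$ be exchangeable.*

*(a) If all references use the same pair bet $b(x_j,x_i,y)$, the common exponent $\theta_k^\star$ is valid.*

*(b) Put $\Lambda=k+4$ for arbitrary pair bets, and $\Lambda=k+q-1$ for $q$-level bets. The common exponent $1/(\Lambda\log2)$ is valid. If all stakes are at most $\epsilon$, so is $2(1-\epsilon)/\Lambda$.*

*(c) If $X$ is symmetric Dirichlet, no common exponent above $\theta_k^\star$ is valid for any of these three classes with unrestricted stakes. No common exponent above $2/(k+1)$ is valid under any positive bound on the stakes.*

As $k\to\infty$ with $q=o(k)$, the optimal total exponent therefore tends to $1/\log2$. It tends to the Gaussian value 2 if the stakes also tend to zero.

**Remark 1.** Some restriction is necessary for continuous covariates. If $X$ has no ties, then $1+\epsilon\,\mathrm{sign}\prod_{l<l'}(x_l-x_{l'})$ is a swap bet for every reference at once. So no total exponent above 1 is valid for all swap bets.

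The swap condition cannot be dropped either. For symmetric Dirichlet covariates with parameter $a$, the function $\mathbf 1\{x_j\le\eta x_i\}/\mathbb P(X_j\le\eta X_i)$ is a bet. As $\eta\downarrow0$, each of these events and their intersection over $R$ have probability of order $\eta^a$. Again no total exponent above 1 is valid.

**Remark 2.** Parts (a) and (b) use only that the law of $(X,Y)$ is invariant under permutations of the coordinates in $N$. Covariates not used as references may therefore be absorbed into $Y$ and used freely. The bounds also apply to any Dirichlet$(a_1,\dots,a_p)$ law after thinning. Multiplying each $X_l$ by an independent $\mathrm{Beta}(a_0,a_l-a_0)$ variable, with $0<a_0<\min_la_l$, produces this invariance under $\mathcal H_N$.

### 2.4 Fixed-sample rank tests

The parity test of Example 1 shows that Theorem 2.1 does not extend to all fixed-sample tests. It does extend to rank tests, although they have no sequential structure.

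Suppose level $l$ of a factor has $n_l\ge1$ independent responses from a continuous law on $\mathbb R$. Here $\mathcal H_N$ says that the levels in $N$ share one law. Sorting samples $i$ and $j$ together gives a word in the letters $i$ and $j$, called their *interleaving*. A *rank e-value* is a nonnegative function $F_i$ of this word whose average over all interleavings is at most 1.

**Theorem 2.4 (Rank tests).** *Suppose $\mathcal H_N$ holds, and let $(F_i)_{i\in R}$ be arbitrary rank e-values.*

*(a) Let $(\pi_l)_{l\in N}$ and $(\theta_i)_{i\in R}$ be any positive numbers satisfying (2). Then*

$$\mathbb E\prod_{i\in R}F_i^{c_i\theta_i}\le1,\qquad c_i=\mathbb P\Big\{\mathrm{Bin}\Big(n_i+n_j,\frac{\pi_i}{\pi_i+\pi_j}\Big)\ge n_i\Big\}.$$

*(b) If all sample sizes equal $n$, then $\mathbb E\prod_{i\in R}F_i^{\theta_k^\star}\le k+1$ for every $n$.*

*(c) If all sample sizes equal $n$ and $\theta>\theta_k^\star$, the supremum of $\mathbb E\prod_{i\in R}F_i^\theta$ over rank e-values tends to infinity with $n$.*

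In the balanced case, taking $\pi_i/\pi_j$ slightly above 1 gives $c_i\to1$. Hence the largest common exponent for which the mean is always at most 1 converges to $\theta_k^\star$. The least favorable tests in (c) are precedence tests, which count the reference observations below all of sample $j$.

## 3 Hypothesis testing and variable selection

We work under the conclusion of the identification theorem of Bhaduri et al., together with their sparsity bound.

**Assumption 1.** $Y\perp\!\!\!\perp X_{\mathcal S^c}\mid X_{\mathcal S}$ and $s<\bar s\le p-1$.

From now on $k=p-\bar s$.

### 3.1 Testing a single covariate

Choose exponents $(\theta_i)_{i\ne j}$ that are valid on every set of $k$ references for the bets in use. These can be taken from (3), Theorem 2.2 or Theorem 2.3. Define

$$M_j=\min_{|R|=k}\ \prod_{i\in R}M_{i,j}^{\theta_i},\qquad P_j^\Pi=\min(1,1/M_j).\tag{4}$$

Thus $M_j$ is the product of the $k$ smallest of the numbers $M_{i,j}^{\theta_i}$, and it costs one sort.

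**Theorem 3.1 (Validity of the product test).** *Under Assumption 1, if $j\notin\mathcal S$, then $\mathbb EM_j\le1$ at every finite stopping time. In particular, $P_j^\Pi$ is a valid p-value.*

*Proof.* Since $|\mathcal S^c|\ge k+1$, some set $R$ of $k$ references lies in $\mathcal S^c$. Weak union gives $\mathcal H_N$. The product over this $R$ is a nonnegative supermartingale that starts at 1 and dominates $M_j$. Apply optional stopping and Markov's inequality. ∎

For a balanced factor, fifty martingales that each report 0.01 now produce 0.0014. For rank tests we can work directly with the p-values.

**Corollary 3.1.** *In the setting of Section 2.4, suppose Assumption 1 holds and $j\notin\mathcal S$. Let each $P_{i,j}$ be a valid p-value depending only on the interleaving of samples $i$ and $j$. Let $G_j$ be the geometric mean of the $k$ largest. If all sample sizes are equal, then for $0<t\le1/e$,*

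$$\mathbb P(G_j\le t)\le C\{e\,t\log(1/t)\}^{k\theta}.$$

*One may take $(\theta,C)=(\theta_k^\star,k+1)$, or $C=1$ with any common exponent $\theta=c_i\theta_i$ from Theorem 2.4(a).*

*Proof.* Put $\gamma=1-1/\log(1/t)$. Then $F_i=(1-\gamma)P_{i,j}^{-\gamma}$ is a rank e-value. For a set $R\subseteq\mathcal S^c$, the event $G_j\le t$ implies $\prod_{i\in R}F_i^\theta\ge\{(1-\gamma)t^{-\gamma}\}^{k\theta}$. Apply Theorem 2.4 and Markov's inequality. ∎

### 3.2 Controlled variable selection

Bhaduri et al. justify the Benjamini–Hochberg procedure for $P_j^{\rm S}$ by assuming positive regression dependence of the whole array of base p-values. The product test needs no such assumption.

**Corollary 3.2.** *Under Assumption 1, compute (4) for every $j$ at a common finite stopping time, and let $\alpha\in(0,1)$. Applied to $P_1^\Pi,\dots,P_p^\Pi$ at level $\alpha$, Holm's procedure controls the familywise error rate, and the Benjamini–Hochberg procedure controls the false discovery rate.*

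*Proof.* Holm's procedure needs only marginal validity. Wang and Ramdas (2022) prove that the Benjamini–Hochberg procedure applied to the $1/M_j$ has false discovery rate at most $\alpha$, under any dependence, if $\mathbb EM_j\le1$ for every null $j$. ∎

## 4 Efficiency comparisons

A sequence of p-values has *slope at least* $c$ if $\liminf_n(-n^{-1}\log P)\ge c$ almost surely. *Slope at most* $c$ is defined with the upper limit. The slope is half of Bahadur's exact slope, and the sample size needed to reach a very small level is inversely proportional to it.

The upper bounds for BCP below allow any base p-values that are valid under all laws with the given covariate distribution that satisfy $\mathcal H_{i,j}$. These may even be tailored to the true alternative.

### 4.1 Factor and knockout covariates

**Theorem 4.1 (A gain under every alternative).** *Let $X$ be a knockout design, with $\theta=\theta_k^\star$, or a factor whose levels other than $j$ are equally likely, with $\theta$ given by (3). Let $Y$ be Euclidean. There are test martingales, not depending on the law of $Y\mid X$, with the following property. Suppose Assumption 1 holds, $j\in\mathcal S$ and $s\le k$. Let $I>0$ be the conditional mutual information of $Y$ and $X_{\{i,j\}}$ given $X_{\{i,j\}^c}$, which is the same for all $i\notin\mathcal S$. Then:*

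*(a) $P_j^{\rm B}$ and $P_j^{\rm S}$ have slope at most $I$, for any valid base p-values;*

*(b) $P_j^\Pi$ has slope at least $(k-s+1)\theta I$.*

In a knockout design with $s/k\to0$, the ratio of these bounds tends to $1/\log2$. In the Bahadur sense, the product test then needs at most about 69% as many observations as BCP, whatever the response distribution. For a factor with rare references, the ratio is unbounded.

### 4.2 Dirichlet covariates

The next model has the form used in the main simulation of Bhaduri et al. Let $\psi'$ be the trigamma function.

**Theorem 4.2 (Asymptotic efficiency).** *Let $X\sim\mathrm{Dirichlet}(a,\dots,a)$ and $Y\mid X\sim\mathcal N(h\sum_l\beta_l\log X_l,1)$, with $h>0$. Suppose $\beta_j\ne0$ and $\beta$ has $s$ nonzero entries, where $s<\bar s$ and $s\le k$. Put $V=h^2\beta_j^2/2$.*

*(a) Every p-value that is valid for $j\notin\mathcal S$ under Assumption 1 has slope at most $V\{\psi'(a)-\psi'((k+1)a)\}$.*

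*(b) $P_j^{\rm B}$ and $P_j^{\rm S}$ have slope at most $V\{\psi'(a)-\psi'(2a)\}$, for any valid base p-values.*

*(c) For each $\epsilon\in(0,1)$ there are test martingales, not depending on $a$, $h$ or $\beta$, for which $P_j^\Pi$ has slope at least*

$$V(1-\epsilon)\frac{k-s+1}{k+4}\,\psi'(a)-O(h^3)\qquad(h\downarrow0).$$

Let $h\downarrow0$, and then let $\epsilon$ and $s/k$ tend to zero. The ratio of the bounds in (c) and (a) tends to 1, so no valid test does better in this limit.

In the same limit, BCP attains at most the fraction $1-\psi'(2a)/\psi'(a)$ of the optimal slope. Because $4\psi'(2a)=\psi'(a)+\psi'(a+\tfrac12)$, this fraction lies between $1/2$ and $3/4$. It is 0.56 at $a=2$, the value used by Bhaduri et al.

## 5 Discussion

Bivariate tests that share a covariate carry more evidence than any one of them. For the classes studied here, the guaranteed surplus in balanced settings approaches a factor of $1/\log2$. A weighted product collects it without requiring any particular reference to be known to be null.

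The results have three limitations. First, Section 4 is asymptotic and we report no simulations. Martingale p-values are typically more conservative than randomization p-values, so the product test need not win in small samples. Second, the theorems do not cover a distilled randomization test whose regression is fitted on the rows being tested. Example 1 shows that such an extension would need a condition on the statistic. Third, apart from Remark 2, our continuous covariates are exchangeable, which excludes correlated logistic-normal models.

We also leave open whether the constant $k+1$ in Theorem 2.4(b) can be replaced by 1.

## A Proofs

### A.1 A two-point inequality

**Lemma A.1.** *Let $\tau,\lambda>0$ and $0<\mu\le1$. For $u\in[0,1+\tau]$, put $v=1+(1-u)/\tau$ and*

$$g(u)=\frac{u^\lambda-1}{\lambda}+\tau\,\frac{v^\mu-1}{\mu}.$$

*If $g(0)\le0$, then $g\le0$ everywhere.*

*Proof.* We have $g(1)=0$ and $g'(u)=u^{\lambda-1}-v^{\mu-1}$. If $\lambda\le1$, then $g$ is concave and $g'(1)=0$, which suffices.

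If $\lambda>1$, then $g'$ has the sign of $\omega(u)=(\lambda-1)\log u+(1-\mu)\log v$. This function is strictly concave, vanishes at 1, and tends to $-\infty$ at 0. Since $g(0)\le g(1)$, it must be positive somewhere in $(0,1)$. It is therefore positive on an interval $(u_0,1)$ and negative on either side. So $g$ attains its maximum at 0 or at 1. ∎

**Lemma A.2.** *Let $d,d'$ be positive integers with $d+d'=k+1$, and let $0<\theta\le\theta_k^\star$. If $u,v\ge0$ and $u+v=2$, then*

$$\frac{u^{d\theta}-1}{d}+\frac{v^{d'\theta}-1}{d'}\le0.$$

*Proof.* By symmetry, assume $d'\le d$. Bernoulli's inequality gives

$$2^{-d'\theta}\ge\Big(1-\frac1{k+1}\Big)^{d'}\ge\frac d{k+1}\ge\frac12.$$

Hence $d'\theta\le1$ and $2^{d'\theta}-1\le d'/d$. These are the hypotheses of Lemma A.1 with $\tau=1$, $\lambda=d\theta$ and $\mu=d'\theta$. ∎

### A.2 Proof of Theorem 2.1

Put $\tau_i=\pi_i/\pi_j$ and $w_i=\tau_i\{(1+1/\tau_i)^{\theta_i}-1\}$. Condition (2) reads $\sum_iw_i\le1$.

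Fix $y$. The bet $b_i$ equals 1 at every level outside $\{i,j\}$, because there the other coordinates determine $X_{\{i,j\}}$. Its values $u_i$ at level $j$ and $v_i$ at level $i$ satisfy $u_i+\tau_iv_i=1+\tau_i$. Under $\mathcal H_N$, given $Y$ and the event that the level lies in $N$, the level probabilities are proportional to $\pi$. Validity is therefore equivalent to

$$\prod_{i\in R}u_i^{\theta_i}-1+\sum_{i\in R}\tau_i(v_i^{\theta_i}-1)\le0\tag{5}$$

for all such $u_i,v_i\ge0$. Taking every $u_i=0$ shows that (2) is necessary.

Conversely, assume (2). Then $w_i\le1$, so $\theta_i\le1$. The weighted arithmetic–geometric mean inequality, with the leftover weight $1-\sum_iw_i$ placed on the value 1, gives

$$\prod_iu_i^{\theta_i}-1\le\sum_iw_i(u_i^{\theta_i/w_i}-1).$$

So the left side of (5) is at most $\sum_i\theta_ig_i(u_i)$, where $g_i$ is the function of Lemma A.1 with parameters $(\tau,\lambda,\mu)=(\tau_i,\theta_i/w_i,\theta_i)$. The definition of $w_i$ says that $g_i(0)=0$. Hence every term is nonpositive. ∎

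### A.3 Proof of Theorem 2.2

Condition on $(X_{N^c},Y)$. Under $\mathcal H_N$, the vector $X_N$ is uniform on the binary vectors with a fixed number of ones. If all its entries are equal, every bet is 1. Otherwise, let $d(x)\ge1$ be the number of $i\in R$ with $x_i\ne x_j$.

If $x_i=x_j$, then $b_i(x)=1$. If $x_i\ne x_j$, then

$$b_i(x)+b_i(\sigma_ix)=2,\qquad d(x)+d(\sigma_ix)=k+1.$$

With $\theta=\theta_k^\star$, the arithmetic–geometric mean inequality gives

$$\prod_{i\in R}b_i(x)^\theta-1\le\sum_{i\in R:\,x_i\ne x_j}\frac{b_i(x)^{d(x)\theta}-1}{d(x)}.$$

Sum over $x$, and pair the term indexed by $(x,i)$ with the term indexed by $(\sigma_ix,i)$. Each pair is nonpositive by Lemma A.2, which proves (1).

If $L\le p-k$, the event $A=\{\sum_{l\in N}X_l=1\}$ has positive probability. Take $b_i=1+(x_i-x_j)\mathbf 1_A$. The product $\prod_ib_i^\theta$ equals 1 off $A$ and has conditional mean $k2^\theta/(k+1)$ on $A$. This exceeds 1 when $\theta>\theta_k^\star$. ∎

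### A.4 Proof of Theorem 2.3

The following lemma converts a bound in $L^2$ into a product inequality.

**Lemma A.3.** *Let $\sigma_1,\dots,\sigma_m$ be involutions of a finite set with the uniform law. Let $b_i\ge0$ satisfy $b_i+b_i\circ\sigma_i=2$, and put $f=\prod_ib_i^\theta$ with $\theta>0$. Suppose that $\Lambda\ge m$ and that every random variable $g$ that is a function of $f$ satisfies*

$$\sum_{i=1}^m\mathbb E(g-g\circ\sigma_i)^2\le2\Lambda\,\mathbb Eg^2.\tag{6}$$

*Then $\mathbb Ef\le1$ if $\theta\le1/(\Lambda\log2)$. The same holds if all $b_i\ge1-\epsilon$ and $\theta\le2(1-\epsilon)/\Lambda$.*

*Proof.* With the convention $0\log0=0$, define

$$\phi(u,v)=u\log\frac{2u}{u+v}+v\log\frac{2v}{u+v},\qquad\ell(u)=u\log u-u+1.$$

The maximum of $u\log b+v\log(2-b)$ over $b\in[0,2]$ is $\phi(u,v)$. Symmetrizing over $\sigma_i$ therefore gives

$$\mathbb E[f\log f]=\theta\sum_i\mathbb E[f\log b_i]\le\frac\theta2\sum_i\mathbb E\,\phi(f,f\circ\sigma_i).$$

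Integration by parts and Frullani's integral give

$$\phi(u,v)=\frac12\int_0^\infty(e^{-uz}-e^{-vz})^2\,\frac{dz}{z^2}.$$

Apply (6) to $g=e^{-fz}-e^{-z}$ and integrate in $z$. We obtain

$$\mathbb E[f\log f]\le\theta\Lambda\,\mathbb E\,\phi(f,1).\tag{7}$$

It now suffices to show that $\theta\Lambda\,\phi(f,1)\le\ell(f)$. Then (7) gives $\mathbb E[f\log f]\le\mathbb E[f\log f]-\mathbb Ef+1$, which is the claim.

Both $\ell$ and $\phi(\cdot,1)$ vanish at 1 together with their first derivatives. Their second derivatives are $1/u$ and $1/\{u(1+u)\}$.

For the first case, put $u_1=1/\log2-1<1$. The function $(\log2)\ell(u)-\phi(u,1)$ is convex on $[u_1,\infty)$, and hence nonnegative there. It is concave on $[0,u_1]$ and vanishes at 0, so it is nonnegative there too.

For the second case, $m\theta\le2$, so $f\ge u_2:=(1-\epsilon)^2$. Comparing second derivatives on $[u_2,\infty)$ gives

$$\phi(u,1)\le\frac{\ell(u)}{1+u_2}\le\frac{\ell(u)}{2(1-\epsilon)}.\qquad∎$$

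We turn to the theorem. Exchangeability and $\mathcal H_N$ make the law of $(X,Y)$ invariant under permutations of $N$. In Steps 1–3 we condition on $Y$, on $X_{N^c}$, and on the multiset $\{z_0,\dots,z_k\}$ of values of $X_N$. The vector $X_N$ is then a uniformly random arrangement of these values.

**Step 1: A common pair bet.** We claim that if $b_{ll'}\ge0$, $b_{ll'}+b_{l'l}=2$ and $0<\theta\le\theta_k^\star$, then

$$\sum_{l=0}^kw_l\le k+1,\qquad w_l=\prod_{l'\ne l}b_{ll'}^\theta.\tag{8}$$

Part (a) is the case $b_{ll'}=b(z_l,z_{l'},y)$. We use induction on $k$. For a single point, (8) holds with any $\theta$. For $k\ge1$, take an array that maximizes the sum.

Suppose some $w_l$ is zero, and delete the index $l$. Each remaining product loses a factor of at most $2^\theta$. Since $\theta_k^\star$ decreases in $k$, the induction hypothesis bounds the sum by $2^\theta k\le k+1$.

Otherwise all entries lie in $(0,2)$, and stationarity gives $b_{ll'}=2w_l/(w_l+w_{l'})$. Each $\log w_l$ is then a zero of

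$$r\longmapsto\theta\sum_{l'=0}^k\log\frac{2e^r}{e^r+w_{l'}}-r.$$

This function is strictly concave, so the $w_l$ take at most two values. If they take one, all entries equal 1 and the sum is $k+1$. If they take two, with multiplicities $d'$ and $d$, the sum has the form $d'u^{d\theta}+d\,v^{d'\theta}$ with $u+v=2$. Lemma A.2 bounds it by $k+1$.

**Step 2: $q$-level bets.** The bets are functions of a uniformly random rearrangement of a word with at most $q$ distinct letters. We use two standard facts about the symmetric group on $N$.

- On the irreducible representation with a given Young diagram, the eigenvalues of $J=\sum_{i\in R}\sigma_i$ are the contents (column index minus row index) of the removable boxes (Okounkov and Vershik, 1996).
- The representation on rearrangements of a word with at most $q$ distinct letters contains only diagrams with at most $q$ rows (Young's rule; Sagan, 2001).

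The self-adjoint operator $J$ therefore has no eigenvalue below $1-q$. For every function $g$ of the word,

$$\sum_{i\in R}\mathbb E(g-g\circ\sigma_i)^2=2\,\mathbb E[g\,(k-J)g]\le2(k+q-1)\,\mathbb Eg^2.$$

Lemma A.3 applies with $\Lambda=k+q-1$.

**Step 3: Arbitrary pair bets.** Write $b_i(l,l')$ for the value of the bet when $x_j=z_l$ and $x_i=z_{l'}$, so that $b_i(l,l)=1$. Put

$$A_i(l)=\frac1k\sum_{l'\ne l}b_i(l,l')^{2\theta},\qquad B_i(l)=\frac1{k+1}\sum_{l'=0}^kb_i(l,l')^{2\theta}.$$

Then $B_i=(kA_i+1)/(k+1)\ge A_i^{k/(k+1)}$.

Carlen, Lieb and Loss (2006) prove that, for a uniform permutation $\rho$ of $[k]$ and nonnegative functions $g_i$,

$$\mathbb E\prod_{i=1}^kg_i(\rho(i))\le\prod_{i=1}^k\Big\{\frac1k\sum_{l=1}^kg_i(l)^2\Big\}^{1/2}.$$

Apply this given the uniform index $U_0$ assigned to coordinate $j$, and then use Hölder's inequality:

$$\mathbb E\prod_ib_i^\theta\le\mathbb E\prod_iA_i(U_0)^{1/2}\le\max_i\mathbb E\,A_i(U_0)^{k/2}\le\max_i\mathbb E\,B_i(U_0)^{(k+1)/2}.$$

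Let $m=\lceil(k+1)/2\rceil$. By Jensen's inequality, it suffices to show that $\mathbb E\,B_i(U_0)^m\le1$ for each $i$. This expectation equals $\mathbb Ef$, where

$$f=\prod_{r=1}^mb_i(U_0,U_r)^{2\theta}$$

and $U_0,\dots,U_m$ are independent and uniform on $\{0,\dots,k\}$.

Any function $g_0$ of $f$ is symmetric in $U_1,\dots,U_m$. Let $g_r$ be obtained from it by exchanging $U_0$ and $U_r$. The vector $(g_0,\dots,g_m)$ is exchangeable, so $\mathbb E(\sum_{r=0}^mg_r)^2\ge0$ gives $\sum_{r\ge1}\mathbb E[g_0g_r]\ge-\mathbb Eg_0^2$. Thus (6) holds with constant $m+1\le(k+4)/2$. Lemma A.3, applied with exponent $2\theta$, completes part (b).

**Step 4: Sharpness.** Take $Y$ independent of $X$, and put

$$\xi_l=\mathbf 1\{X_l\le\eta\},\qquad b_i=1+\delta(\xi_i-\xi_j).$$

These bets belong to all three classes.

First let $\delta=1$. The conditional mean of $\prod_ib_i^\theta$ is 1 if $\sum_{l\in N}\xi_l=0$, and it is $k2^\theta/(k+1)$ if this sum is 1. As $\eta\downarrow0$, the latter event has probability of order $\eta^a$, while the sum exceeds 1 with probability $O(\eta^{2a})$. So (1) fails for small $\eta$ when $\theta>\theta_k^\star$.

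Next fix $\eta$ with $\nu=\mathbb E(\xi_i-\xi_j)^2>0$. By exchangeability, $\mathbb E(\xi_i-\xi_j)(\xi_{i'}-\xi_j)=\nu/2$ for $i\ne i'$. A Taylor expansion gives

$$\mathbb E\prod_{i\in R}b_i^\theta=1+\frac{k\theta\nu\delta^2}{2}\Big\{\frac{(k+1)\theta}{2}-1\Big\}+O(\delta^3).$$

This exceeds 1 for small $\delta$ when $\theta>2/(k+1)$. ∎

### A.5 Proof of Theorem 2.4

**Step 1: Embedding in a random word.** Take independent Poisson processes on $[0,\infty)$ with rates $(\pi_l)_{l\in N}$. The labels of their successive arrivals form a word with independent letters, whose probabilities are proportional to $\pi$.

Let $T$ be the time of arrival number $n_j+1$ of process $j$. Let $K_i$ count the arrivals of process $i$ before $T$, and put $\zeta_i=\mathbf 1\{K_i\ge n_i\}$. We have $\zeta_i=1$ exactly when at least $n_i$ of the first $n_i+n_j$ letters in $\{i,j\}$ equal $i$. Hence $\mathbb E\zeta_i=c_i$.

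If $\zeta_i=1$, choose $n_i$ of these $K_i$ arrivals uniformly at random, independently for each $i$. Let $\tilde F_i$ be $F_i$ evaluated at their interleaving with the first $n_j$ arrivals of process $j$. If $\zeta_i=0$, put $\tilde F_i=1$.

Given $T$ and all the $K_i$, the arrivals before $T$ are independent uniform samples on $[0,T]$. Therefore

$$(\tilde F_i)_{i\in R}\overset d=(F_i^{\zeta_i})_{i\in R},\tag{9}$$

where $(F_i)$ has its joint law under $\mathcal H_N$ and is independent of $(\zeta_i)$, and $0^0=1$.

**Step 2: Applying Theorem 2.1.** Let $\bar F_i$ be the conditional mean of $\tilde F_i$ given the word. It has mean at most 1, and it depends only on the subword of letters in $\{i,j\}$.

Let $m_i(w)$ be its conditional mean given that this subword begins with $w$. Then

$$(\pi_i+\pi_j)\,m_i(w)=\pi_i\,m_i(wi)+\pi_j\,m_i(wj).$$

Read the full word one letter at a time, and evaluate $m_i$ at the part of the subword seen so far. By the last display, each letter multiplies this value by a bet for the factor with level set $N$. If the value is already zero, use the constant bet.

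By Theorem 2.1, $\prod_im_i^{\theta_i}$ is a nonnegative supermartingale with initial value at most 1. It equals $\prod_i\bar F_i^{\theta_i}$ from time $T$ onward. Given the word, the $\tilde F_i$ are independent, and each $\theta_i\le1$. Jensen's inequality and Fatou's lemma give

$$\mathbb E\prod_i\tilde F_i^{\theta_i}\le\mathbb E\prod_i\bar F_i^{\theta_i}\le1.\tag{10}$$

**Step 3: Parts (a) and (b).** Condition on $(F_i)$ in (9). Jensen's inequality gives

$$\mathbb E\Big[\prod_iF_i^{\zeta_i\theta_i}\Bigm|(F_i)\Big]\ge\prod_iF_i^{c_i\theta_i},$$

which is trivially true if some $F_i=0$. Together with (10), this proves (a).

For (b), take equal rates and $\theta_i=\theta_k^\star$. By symmetry, process $j$ is the last to reach $n+1$ arrivals with probability $1/(k+1)$. On that event all $\zeta_i=1$. So (9) and (10) give $(k+1)^{-1}\mathbb E\prod_iF_i^{\theta_k^\star}\le1$.

**Step 4: Part (c).** Fix $r\ge1$. Let $F_i$ be the indicator that the interleaving begins with $r$ copies of $i$, divided by the probability of that event. As $n\to\infty$, this probability tends to $2^{-r}$.

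All the $F_i$ are positive if the $kr$ smallest responses among the levels in $N$ include exactly $r$ from each reference. The probability of this event tends to

$$\frac{(kr)!}{(r!)^k}(k+1)^{-kr}\ge(kr+1)^{-k}\Big(\frac k{k+1}\Big)^{kr}.$$

The inequality holds because the central multinomial coefficient is the largest of at most $(kr+1)^k$ coefficients that sum to $k^{kr}$. Consequently

$$\liminf_{n\to\infty}\mathbb E\prod_iF_i^\theta\ge(kr+1)^{-k}\Big(\frac{2^\theta k}{k+1}\Big)^{kr}.$$

For $\theta>\theta_k^\star$, the right side tends to infinity with $r$. ∎

### A.6 Proofs of Theorems 4.1 and 4.2

We use three preliminary facts.

**Fact 1.** A p-value that is valid under a row law $\mathbb Q$ has slope at most $D=\mathrm{KL}(\mathbb P\|\mathbb Q)$ under $\mathbb P$ (Raghavachari, 1970). To see this, fix $\delta>0$. The $\mathbb P$-probability that the p-value is below $e^{-n(D+2\delta)}$ while the likelihood ratio is below $e^{n(D+\delta)}$ is at most $e^{-n\delta}$. Now apply the Borel–Cantelli lemma and the strong law.

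**Fact 2.** We have $P_j^{\rm B}\ge P_j^{\rm S}\ge\min_{i\notin\mathcal S}P_{i,j}$. Indeed, the Simes value is at least the $\bar s$-th smallest base p-value, and fewer than $\bar s$ references lie in $\mathcal S$.

**Fact 3.** Consider a countable family of bounded bets $b^{(r)}$ that includes the constant 1, with positive weights $w_r$ summing to 1. The mixture

$$\sum_rw_r\prod_{t\le n}b^{(r)}(X^{(t)},Y^{(t)})$$

is a test martingale, because its next bet is a convex combination of the $b^{(r)}$ determined by the past. Convex combinations preserve pair bets and bounds on stakes. The mixture is bounded below by a positive constant. By the strong law, its exponential growth rate is at least $\sup_r\mathbb E\log b^{(r)}$.

When $j\in\mathcal S$, every set of $k$ references contains at least $k-s+1$ indices outside $\mathcal S$. Suppose the supremum above is at least $\gamma\ge0$ for each such index. Then $P_j^\Pi$, with common exponent $\theta$, has slope at least $(k-s+1)\theta\gamma$.

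*Proof of Theorem 4.1.* The law of $(X,Y)$ is invariant under permutations of $\mathcal S^c$, so $I$ does not depend on $i\notin\mathcal S$. It is positive because $\mathcal H_{i,j}$ is false.

Let $\mathbb Q_i$ be the law obtained by redrawing $X_{\{i,j\}}$ given $X_{\{i,j\}^c}$, independently of $Y$. It has the same covariate distribution, satisfies $\mathcal H_{i,j}$, and has $\mathrm{KL}(\mathbb P\|\mathbb Q_i)=I$. Facts 1 and 2 give (a).

For (b), note that $X_{\{i,j\}}$ has at most two possible values given the other covariates. A bet is therefore a forecast probability for the observed value, divided by its probability under the design. The true conditional probability given $(X_{\{i,j\}^c},Y)$ yields $\mathbb E\log b=I$.

Mixing this forecast with a fraction $\eta$ of the uniform forecast loses at most $-\log(1-\eta)$, and keeps it away from 0 and 1. The result is an $L^1$ limit of rational-valued step functions on the algebra generated by rational boxes. These can be kept uniformly away from 0 and 1, where the logarithm is Lipschitz.

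So the countable family of such step forecasts, together with the constant bet, has $\sup\mathbb E\log b\ge I$ under every law of $Y\mid X$. Fact 3 completes the proof. ∎

*Proof of Theorem 4.2.* The hypothesis $\mathcal H_{i,l}$ holds exactly when $\beta_i/x_i-\beta_l/x_l$ vanishes identically, that is, when $\beta_i=\beta_l=0$. Hence $\mathcal S$ is the support of $\beta$.

Let $A$ consist of $j$ and $m$ indices outside $\mathcal S$. The ratio $X_j/\sum_{l\in A}X_l$ is $\mathrm{Beta}(a,ma)$ and is independent of $X_{A^c}$. Let $\mathbb Q_A$ replace the regression function by its conditional mean given $X_{A^c}$. This law satisfies $\mathcal H_A$, and

$$\mathrm{KL}(\mathbb P\|\mathbb Q_A)=V\,\mathrm{Var}\{\log\mathrm{Beta}(a,ma)\}=V\{\psi'(a)-\psi'((m+1)a)\}.$$

Taking $m=1$ and using Facts 1 and 2 proves (b).

For (a), take $m=k$ and add $\eta\sum_{l\notin A}\log x_l$ to the regression function of $\mathbb Q_A$. For small $\eta>0$, every index outside $A$ has a nonzero coefficient. The same derivative criterion shows that the important set is then exactly $A^c$, which has size $\bar s-1$. This law satisfies Assumption 1 with $j$ null. Apply Fact 1 and let $\eta\downarrow0$.

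For (c), put $D_i=\log(X_j/X_i)$, and let $[w]_\epsilon$ denote $w$ truncated to $[-\epsilon,\epsilon]$. The functions

$$b^{(c)}=1+[cYD_i]_\epsilon$$

are pair bets with stake at most $\epsilon$. Mix them over all rational $c$, and use $\theta=2(1-\epsilon)/(k+4)$, which is valid by Theorem 2.3(b).

Since $\mathbb E\log b^{(c)}$ is continuous in $c$, we may evaluate it at $c=h\beta_j/2$. We have $\mathbb ED_i=0$ and

$$\mathrm{Cov}(\log X_l,\log X_{l'})=\psi'(a)\mathbf 1\{l=l'\}-\psi'(pa).$$

For $i\notin\mathcal S$ it follows that

$$\mathbb E[YD_i]=h\beta_j\psi'(a),\qquad\mathbb E[Y^2D_i^2]=2\psi'(a)+O(h^2).$$

There is a constant $C_\epsilon$ such that $|\log(1+[w]_\epsilon)-w+w^2/2|\le C_\epsilon|w|^3$ for all real $w$. Also, $\mathbb E|YD_i|^3$ stays bounded as $h\downarrow0$. Therefore

$$\mathbb E\log b^{(c)}=\tfrac12V\psi'(a)+O(h^3),$$

and Fact 3 gives (c). ∎
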